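\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{datamodel}{Data Model}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Ret}{\operatorname{Ret}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\softO}{\tilde{O}}

\begin{document}
\title{Correlation Clustering of Arbitrary Partially Observed Graphs From Sketches Polynomial in the Inverse-Degree Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies minimum-disagreement clustering of an unweighted graph on $N$ nodes when an arbitrary set of adjacency entries is missing. The number of clusters is unconstrained, and no generative model is assumed. Let $R$ be the sum of the inverse degrees, with self-loops counted and missing entries read as zeros. If there are $r$ communities and each node is seen to be adjacent to a fraction $\rho$ of its own, then $R\le r/\rho$, however unbalanced the sizes are. We give a randomized polynomial-time reduction to a weighted sketch with $\softO(R^3/\epsilon^2)$ nodes. With probability at least $2/3$, the sketch preserves the optimal cost within a factor $1+\epsilon$, and every clustering of it can be lifted to the full graph at a loss of $1+\epsilon$. The size falls to $\softO(R/\epsilon^2)$ if no entry is missing, or if the optimal cost is a constant fraction of the total degree. For every pattern of missing entries we also obtain a randomized $(1+\epsilon)$-approximation in time $2^{\softO(R/\epsilon^2)}\poly(N)$. Under the randomized Gap Exponential Time Hypothesis, the exponent cannot be $o(R)$ for small fixed $\epsilon$. The hidden factors are polylogarithmic in $R/\epsilon$ and do not involve $N$.
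\end{abstract}

\section{Introduction}

Many community detection algorithms are too expensive to run on a large network. Sketching avoids this cost by clustering a small summary of the network and then retrieving the labels of all other nodes. Rahmani, Beckus, Karimian and Atia \cite{rbka} developed this approach for partially observed graphs. Their Sparsity-based Sampling (SbS) picks nodes with probability inversely proportional to degree, which keeps small clusters represented. For the Stochastic Block Model (SBM) with random erasures and few inter-cluster edges, their sketch size depends on the number of nodes $N$ only through logarithms.

The objective behind their clustering step, the number of observed entries that contradict the clustering \cite{bbc,cjsx}, makes sense for every graph. We ask whether small sketches still exist when both the graph and the missing entries are chosen by an adversary. The error must then be measured relative to the optimal cost. An additive error of $\epsilon N^2$ would allow every small cluster to be discarded.

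Missing entries make this question much harder. In a fully observed graph, a cluster with few errors is close to a clique and can be recognized locally. With missing entries, it can be any connected subgraph, and a few distant non-edges can determine where it should be cut. The problem is then equivalent to minimum multicut, and the standard approximation ratio is $O(\log N)$ \cite{cgw,defi}.

\subsection{Contributions}

Let $d_u$ be one plus the number of observed edges at node $u$. Our bounds are stated in terms of the normalizing constant of SbS,
\[
R=\sum_u 1/d_u .
\]
They apply to unweighted inputs with an unconstrained number of clusters. The algorithms are randomized and succeed with probability at least $2/3$.

First, every partially observed graph can be reduced in polynomial time to a weighted sketch with $\softO(R^3/\epsilon^2)$ nodes and relative error $\epsilon$ (Theorem~\ref{thm:main}). Any clustering algorithm can be run on the sketch, and its approximation ratio carries over to the full graph up to a factor $(1+\epsilon)^2$. The size is nearly linear in $R$ in the two cases listed at the bottom of Table~\ref{tab}.

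Second, every partially observed graph can be clustered within a factor $1+\epsilon$ in time $2^{\softO(R/\epsilon^2)}\poly(N)$ (Theorem~\ref{thm:scheme}). The dependence of the exponent on $R$ is optimal up to logarithms under the randomized Gap Exponential Time Hypothesis (Proposition~\ref{prop:lower}).

The proofs rest on two tools. One is a random forest whose roots form an inverse-degree sample. For any clustering, the expected total degree of the nodes separated from their roots is at most $O(\log 2R)$ times its cost. The other is a retrieval rule in which each node responds both to the sketch and to the current labels of the other nodes. Its error shrinks with the cost of the clustering.

\begin{table*}[t]
\centering
\caption{Sketch sizes. In the first row, $r$ is the number of clusters, $\rho$ the observation probability and $\gamma$ the density difference.}
\label{tab}
\begin{tabular}{|l|l|l|l|}
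\hline
Work & Input & Guarantee & Nodes\\\hline
SbS \cite{rbka} & SBM, random erasures, few inter-cluster edges, large enough clusters & exact recovery & $O(r^2\log^4N/(\rho\gamma^2))$\\
\cite{bk,bw,he} & Max-Cut; in \cite{bw}, any fixed number of labels & additive $\epsilon N^2$ & $O(\epsilon^{-2})$\\
\cite{bdv} & $\Delta$ observed entries per node on average & additive $\epsilon N\Delta$ & $(N/\Delta)\poly(\log N,1/\epsilon)$\\\hline
This paper & any graph, any missing entries & factor $1+\epsilon$ & $\softO(R^3/\epsilon^2)$\\
This paper & the same, with optimal cost $\Omega(\sum_ud_u)$ & factor $1+\epsilon$ & $\softO(R/\epsilon^2)$\\
This paper & any graph, no missing entries & factor $1+\epsilon$ & $\softO(R/\epsilon^2)$\\\hline
\end{tabular}
\end{table*}

\noindent\textbf{Paper organization:}
Section~\ref{sec:back} reviews earlier work and fixes the model. Section~\ref{sec:structure} describes the sketch, assuming that certain groups of nodes are known to stay together. Section~\ref{sec:cores} finds such groups and states the main theorem. Section~\ref{sec:complexity} treats running time, and Section~\ref{sec:conclusion} lists what remains open. The proofs are in the appendices.

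\section{Background and Related Work}\label{sec:back}

\subsection{Sampling}

A uniform sample of constant size estimates dense partition problems to within $\epsilon N^2$ \cite{ggr,afkk}. The sample size for Max-Cut was recently reduced to $O(\epsilon^{-2})$ by Bender and Krauthgamer \cite{bk} and by He \cite{he}. Bei and Wu \cite{bw} obtain this rate for constraint problems over a fixed alphabet. Sparser inputs are treated in \cite{bhhs,bdv}. The closest sketching result is that of Bhaskara, Daruki and Venkatasubramanian \cite{bdv}, who use degree-based node sampling to preserve the maximum number of agreements. These errors scale with the number of constraints, which can be far larger than the minimum number of disagreements.

Random contraction to $O(N/d_{\min})$ nodes, where $d_{\min}$ is the minimum degree, preserves a given nontrivial near-minimum cut with constant probability \cite{gnt}. The cuts that we must preserve can be of any size. In the language of \cite{lprs}, Theorem~\ref{thm:main} is a randomized approximate kernel whose size is measured in weighted nodes.

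\subsection{Community Detection Algorithms}

For fully observed graphs and a fixed number of clusters, Giotis and Guruswami \cite{gg} gave an approximation scheme. Karpinski and Schudy \cite{ks} improved it and extended it to what they call rigid instances. Their result is the closest to Theorem~\ref{thm:scheme}. Suppose that an optimal clustering has $r$ clusters, and that each node is seen to be adjacent to a fraction $\rho$ of its cluster. Their running time is then $N^22^{O(r^6/(\rho^6\epsilon^2))}$. Ours is
\[
2^{\softO(r/(\rho\epsilon^2))}\poly(N),
\]
and it needs no assumption on the optimal clusters beyond $R\le r/\rho$. Their algorithm can also enforce a bound on the number of clusters, which ours does not.

Several ideas below are borrowed. Guessing labels on a sample and fixing the clear nodes comes from \cite{akk,gg,ks}. Counting local minima of a random order is the usual proof of the Caro--Wei bound. Following pointers to a local minimum, and bounding the resulting load on an edge, was used for facility location by An, Norouzi-Fard and Svensson \cite{ans}. Lemma~\ref{lem:complete} is a standard preclustering argument \cite{bbc,cluster}. Our sampling analysis combines offset symmetrization \cite{lrs} with a chained form of the auxiliary samples of \cite{ggr}.

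\subsection{Data Model}

\begin{datamodel}\label{model}
The input is a set $V$ of $N$ nodes and two arbitrary disjoint sets of pairs: the observed edges $E^+$ (positive pairs) and the observed non-edges $E^-$ (negative pairs). The cost of a clustering is the number of positive pairs that it separates plus the number of negative pairs that it joins. The least cost is $\OPT$.
\end{datamodel}

If $\OPT=0$, the connected components of $E^+$ are an optimal clustering, so we assume $\OPT\ge1$. In a \emph{weighted instance} $H$, the positive and negative pairs carry nonnegative weights. Parallel pairs and negative loops are allowed. We write $\cost_H$ for the violated weight and $\OPT(H)$ for its minimum.

\begin{remark}
If $V$ can be split into $r$ sets so that $d_u\ge\rho|S|$ for each node $u$ of each set $S$, then $R\le r/\rho$. In the SBM with intra-cluster probability $p$ and observation probability $\rho$, the bound $\E[(1+\mathrm{Bin}(n-1,t))^{-1}]\le1/(nt)$ gives $\E R\le r/(\rho p)$ for all cluster sizes. In a fully observed graph, each node is adjacent to at least half of the rest of its optimal cluster. Hence $R<2r$ if some optimal clustering has $r$ clusters.
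\end{remark}

\subsection{Notation}

The positive and negative neighborhoods of $u$ are $\Gamma(u)$ and $\Gamma^-(u)$. We put $\Gamma[u]=\Gamma(u)\cup\{u\}$, $d_u=|\Gamma[u]|$ and $\vol(S)=\sum_{u\in S}d_u$. Note that $R\ge1$, and that
\begin{equation}\label{eq:basic}
|S|^2\le R\vol(S),\qquad \vol\{u:d_u\le D\}\le RD^2 .
\end{equation}
The first bound is Cauchy--Schwarz, and the second follows from $d_u\le D^2/d_u$.

A clustering is written as a labeling by nonnegative integers. Nodes with the same nonzero label are joined, and each node with label $0$ is a singleton. We set $c_{uv}(a,b)=1$ if labels $a,b$ on $u,v$ violate an observed pair, and $c_{uv}(a,b)=0$ otherwise. In particular $c_{uu}=0$. The letter $C$ denotes absolute constants, $t_+=\max\{t,0\}$, and $\softO$ hides powers of $\log(2R/\epsilon)$.

\section{Structure of the Proposed Approach}\label{sec:structure}

Algorithm~\ref{alg:main} is given disjoint sets $\cC_1,\dots,\cC_m$, called \emph{cores}, each of which it treats as one node. The other nodes are \emph{free}. We denote their set by $F$, and put $n=|F|$ and $\Lambda=\vol(F)$.

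\begin{algorithm}
\caption{Sketching and retrieval}\label{alg:main}
{\small
\textbf{Input:} Cores, an integer $K\ge2$, and $\theta=1-\delta$ with $0<\delta\le1/2$.

\smallskip
\textbf{1. Node Sampling}

\textbf{1.1} Draw $u_1,\dots,u_K$ independently from $F$ with probabilities $\pi_u=\frac1{2n}+\frac{d_u}{2\Lambda}$. Give draw $i$ the weight $w_i=1/(K\pi_{u_i})$.

\textbf{1.2} The sketch $H$ has one node for each core and one for each draw. Observed pairs between or inside cores keep weight $1$. Each observed pair between $u_i$ and a core gets weight $w_i$. If $u_iu_j$ is observed, draws $i,j$ form a pair of weight $w_iw_j$. All pairs keep their signs.

\smallskip
\textbf{2. Sketch Clustering}

Use any algorithm to label $H$. Call the labeling $x$, with labels in $\{1,\dots,k\}$, where $k=m+K$.

\smallskip
\textbf{3. Full Data Clustering}

\textbf{3.1} Give each core node the label of its core, and set $z_u=0$ for $u\in F$.

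\textbf{3.2} While some $u\in F$ has $g_u(z_u)>\min_{0\le a\le k}g_u(a)+n/K$, with $g_u$ as in \eqref{eq:g}, set $z_u$ to a minimizing label.

\textbf{Output:} The resulting clustering $\Ret(x)$ of $V$.
}
\end{algorithm}

\subsection{Node Sampling}

The two parts of $\pi$ ensure that
\begin{equation}\label{eq:weights}
w_i\le 2n/K,\qquad w_id_{u_i}\le2\Lambda/K .
\end{equation}
If $n\le K$, we do not sample. We keep every free node with weight $1$, and retrieval just expands the cores without changing the cost.

\subsection{Sketch Clustering}

We use two solvers for a weighted instance with $N'$ nodes. Dynamic programming over subsets finds an optimal clustering in $O(3^{N'}\poly(N'))$ arithmetic operations. The algorithms of \cite{cgw,defi} find one of cost at most $O(\log N')\OPT(H)$ in polynomial time. Loops and parallel pairs of opposite signs only add a nonnegative constant to the objective, so they do not affect this ratio.

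\subsection{Full Data Clustering}

Let $h_u(a)$ be the number of pairs between $u$ and the cores that are violated when $u$ takes label $a$. The retrieval score is
\begin{equation}\label{eq:g}
g_u(a)=2h_u(a)+\sum_{i=1}^Kw_ic_{uu_i}(a,x_i)+\theta\sum_{v\in F}c_{uv}(a,z_v).
\end{equation}
Because it includes both $x$ and $z$, all terms that mix the two labelings cancel in the analysis.

\begin{lemma}[Retrieval]\label{lem:retrieval}
Let $\bar m=\max\{m,1\}\le K<n$. Step 3 stops after at most $4N^2$ moves. Moreover, the quantity
\[
Z=\max_x\big(\theta^2\cost(\Ret(x))-\cost_H(x)\big)_+
\]
satisfies
\[
\E Z\le C\,\frac{(n^2+\bar m\Lambda)\log^4(k+2)}{\delta K}.
\]
\end{lemma}

\begin{lemma}[Sampling size]\label{lem:size}
Let $m\le20R$ and $T\ge\OPT$. Suppose that some clustering of cost at most $\OPT+\delta T$ splits no core. Put $Y=R(1+\Lambda/T)/\delta^2$ and $K=\lceil CY\log^4(2Y)\rceil$, with $C$ large enough. Then, with probability at least $0.9$,
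\begin{align}
\OPT(H)&\le\OPT+80\delta T,\label{eq:up}\\
\theta^2\cost(\Ret(x))&\le\cost_H(x)+20\delta T\quad\text{for all }x.\label{eq:down}
\end{align}
\end{lemma}

\begin{remark}
The number of negative pairs does not enter these bounds. The sketch is small as soon as the free nodes have small volume compared with $\OPT$. It remains to find cores with this property without knowing an optimal clustering.
\end{remark}

\section{Sampling Methods for Finding the Cores}\label{sec:cores}

\subsection{A Forest Rooted at an Inverse-Degree Sample}

Order the nodes uniformly at random, and let each $u$ point to the first node of $\Gamma[u]$. A node that points to itself is a \emph{root}. Following pointers from any node $u$ leads to a root $o(u)$, and this partitions $V$ into trees. A node $u$ is a root with probability $1/d_u$, as in SbS. The expected number of trees is therefore $R$.

\begin{lemma}[Forest]\label{lem:forest}
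Let $L=7+\log_2R$. For every fixed labeling $x$ of $V$ by nonzero labels,
\[
\E\vol\{u:x_u\ne x_{o(u)}\}\le2L\cost(x).
\]
\end{lemma}

Fix an optimal clustering $x^*$ with nonzero labels and a number $T\ge\OPT$. Define
\[
\mu_u=x^*_{o(u)},\quad X=\{u:x^*_u\ne\mu_u\},\quad W=40LT .
\]
We call the forest \emph{good} if it has at most $20R$ trees and $\vol(X)\le W$. By Markov's inequality this has probability at least $0.9$.

\subsection{Cores in a Partially Observed Graph}

The trees themselves cannot serve as cores. A single node of $X$ may have a very large number of negative pairs with the cluster of its root. Algorithm~\ref{alg:cores} frees a set of nodes that contains $X$, without knowing which roots share a cluster.

\begin{algorithm}
\caption{Cores for arbitrary missing entries}\label{alg:cores}
{\small
\textbf{Input:} The forest and the number $W$.

\textbf{1.} Link two trees if more than $2W$ positive pairs run between them. The union of the trees in a connected component of these links is a \emph{block}.

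\textbf{2.} For a node $u$ and a block $Q'$, put
\[
f_{u,Q'}(t)=\min\{d_u,(|\Gamma^-(u)\cap Q'|-t)_+\}.
\]
For blocks $Q,Q'$, possibly equal, let $t_{QQ'}$ be the least integer $t\ge0$ with $\sum_{u\in Q}f_{u,Q'}(t)\le3W$.

\textbf{3.} For $u\in Q$, put $s_u=|\Gamma(u)\setminus Q|+\sum_{Q'}f_{u,Q'}(t_{QQ'})$. Let $F$ be the set of nodes with $d_u<20\sqrt{RW}$ or $s_u\ge d_u/10$.

\textbf{Output:} The nonempty sets $Q\setminus F$ as cores.
}
\end{algorithm}

\begin{lemma}[Cores with missing entries]\label{lem:cores}
If the forest has at most $20R$ trees, Algorithm~\ref{alg:cores} returns at most $20R$ cores, and $\Lambda\le CR^2LT$. If the forest is good, $x^*$ splits none of them.
\end{lemma}

\subsection{Cores in a Fully Observed Graph}

\begin{lemma}[Cores without missing entries]\label{lem:complete}
Suppose that every pair is observed. From any clustering of cost $T$, one can compute in polynomial time at most $2R$ cores with $\Lambda\le CT$, none of which is split by $x^*$.
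\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let the input follow Data Model~\ref{model}, and let $0<\epsilon\le1/2$. A randomized algorithm running in time $\poly(N,1/\epsilon)$ produces a weighted instance $H$ with
\[
N'=\softO\Big(\frac{R}{\epsilon^2}\min\Big\{R^2,\frac{\vol(V)}{\OPT}\Big\}\Big)
\]
nodes, together with a polynomial-time retrieval map. With probability at least $2/3$,
\begin{align*}
\OPT(H)&\le(1+\epsilon)\OPT,\\
\cost(\Ret(x))&\le(1+\epsilon)\cost_H(x)\quad\text{for all clusterings $x$ of $H$}.
\end{align*}
If every pair is observed, $N'=\softO(R/\epsilon^2)$ suffices.
\end{theorem}

\begin{remark}
An $\alpha$-approximate clustering of $H$ yields a $(1+\epsilon)^2\alpha$-approximate clustering of the input. With the solver of \cite{cgw,defi}, this gives a randomized polynomial-time ratio of $O(\log2R)$ in place of $O(\log N)$.
\end{remark}

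\begin{remark}
Theorem~\ref{thm:main} concerns the objective value. It does not by itself imply exact recovery of a planted partition, and so it does not subsume the SBM guarantees of \cite{rbka}.
\end{remark}

\section{Computational Complexity}\label{sec:complexity}

Solving the sketch exactly would give an exponent cubic in $R$. The extra factor $R^2$ arises because one sketch must serve every possible labeling of the roots. It disappears if we build $2^{\softO(R)}$ sketches, one for each guess of a few labels.

\begin{theorem}\label{thm:scheme}
Let the input follow Data Model~\ref{model}, and let $0<\epsilon\le1/2$. A randomized algorithm running in time $2^{\softO(R/\epsilon^2)}\poly(N)$ returns a clustering of cost at most $(1+\epsilon)\OPT$ with probability at least $2/3$.
\end{theorem}

In particular, the exponent is $\softO(N/(d_{\min}\epsilon^2))$ for every set of negative pairs.

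The randomized Gap Exponential Time Hypothesis (Gap-ETH) \cite{dinur,mr} asserts the following for some $\eta,c>0$. No randomized algorithm running in time $O(2^{cM})$ distinguishes satisfiable 3-CNF formulas with $M$ clauses from those in which at most $(1-\eta)M$ clauses can be satisfied.

\begin{proposition}\label{prop:lower}
Under randomized Gap-ETH, there is a fixed $\epsilon>0$ for which Theorem~\ref{thm:scheme} cannot hold with time $2^{o(R)}\poly(N)$, and Theorem~\ref{thm:main} cannot hold with $N'=o(R)$.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

For minimum-disagreement clustering of unweighted graphs, the inverse-degree sum controls the size of a relative-error sketch, whatever entries are missing. It also determines the worst-case exponent of an approximation scheme for small fixed $\epsilon$, up to logarithms and under randomized Gap-ETH. We have not determined the best size of a single sketch with arbitrary missing entries, which lies between linear and cubic in $R$ under that hypothesis. We also prove no lower bound in $\epsilon$, and the constants have not been tuned for practical use.

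\appendices

\section{Proofs for Sketching and Retrieval}

We use the following fact. Let $\sigma$ be a vector of independent uniform signs, and let $\mathcal A$ be a random finite set of vectors independent of $\sigma$. If $a\in\mathcal A$ is selected in any way, possibly using $\sigma$, then
\begin{equation}\label{eq:select}
\E\langle\sigma,a\rangle\le\sqrt{2\,\E\log|\mathcal A|\;\E\|a\|_2^2}.
\end{equation}
Indeed, $\E\exp(\lambda\langle\sigma,b\rangle-\lambda^2\|b\|_2^2/2)\le1$ for each fixed $b$. Summing over $\mathcal A$ and applying Jensen's inequality gives $\lambda\E\langle\sigma,a\rangle-\lambda^2\E\|a\|_2^2/2\le\E\log|\mathcal A|$. Optimizing $\lambda$ proves \eqref{eq:select}.

\begin{proof}[Proof of Lemma~\ref{lem:retrieval}]
\emph{Step 1: termination.} Consider the nonnegative potential
\[
\sum_{u\in F}\Big[2h_u(z_u)+\sum_iw_ic_{uu_i}(z_u,x_i)+\frac\theta2\sum_{v\in F}c_{uv}(z_u,z_v)\Big].
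\]
Initially it is at most $2\Lambda+2n^2\le4N^2$. A move from $z_u$ to $a$ lowers it by $g_u(z_u)-g_u(a)>n/K>1$.

\emph{Step 2: cancellation.} At termination let $\phi(u)=\min_ag_u(a)$. In the difference
\[
\theta\sum_{u\in F}g_u(z_u)-\sum_iw_ig_{u_i}(x_i),
\]
the terms that contain both $z_u$ and $x_i$ cancel. What remains is
\begin{multline*}
2\theta\sum_uh_u(z_u)+\theta^2\sum_{u,v}c_{uv}(z_u,z_v)\\
-2\sum_iw_ih_{u_i}(x_i)-\sum_{i,j}w_iw_jc_{u_iu_j}(x_i,x_j).
\end{multline*}
This is at least $2\theta^2\cost(\Ret(x))-2\cost_H(x)$, because $\theta\le1$ and pairs of core nodes cost the same in both instances. The stopping rule and the bound $g_{u_i}(x_i)\ge\phi(u_i)$ now give
\begin{multline}\label{eq:cancel}
2\theta^2\cost(\Ret(x))-2\cost_H(x)\\
\le\frac{n^2}K+\theta\sum_{u\in F}\phi(u)-\sum_{i=1}^Kw_i\phi(u_i).
\end{multline}

\emph{Step 3: symmetrization.} Take $K$ further independent draws $u_{K+1},\dots,u_{2K}$, with their weights. An \emph{item} is either one of the $2K$ draws, with mass equal to its weight, or a node of $F$, with mass $\theta$. Write $v_t$ for the node of item $t$ and $y_t$ for its mass. Every mass is at most $2n/K$, and the total mass is at most $5n$.

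A \emph{configuration} $\omega$ gives each core and each item a state in $\{0,\dots,k,*\}$. The state $*$ means absent, so $c_{uv}(a,*)=0$. Define
\[
g^\omega_u(a)=2h^\omega_u(a)+\sum_ty_tc_{uv_t}(a,\omega_t),\quad
\phi^\omega(u)=\min_{0\le a\le k}g^\omega_u(a).
\]
The zero function and every $\phi$ from Step 2 arise from configurations in which the extra draws are absent. For such a function, $\sum_u\phi(u)$ is the mean of $\sum_{i>K}w_i\phi(u_i)$ over the extra draws. Put $q_i^\omega=w_i\phi^\omega(u_i)$. By \eqref{eq:cancel} and Jensen's inequality, $2\E Z-n^2/K$ is at most
\[
\E\max_\omega\sum_{i=1}^K\Big[\big(1-\tfrac\delta2\big)(q^\omega_{K+i}-q^\omega_i)-\tfrac\delta2(q^\omega_{K+i}+q^\omega_i)\Big].
\]
Exchanging draws $i$ and $K+i$ leaves the family $\{\phi^\omega\}$ unchanged. We may therefore multiply the differences by independent signs $\sigma_i$. Split the maximum between the two halves of the sample. The factor $1-\delta/2$ can then be replaced by $1$, since $q_i^\omega\ge0$ and the family contains zero. Thus
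\begin{equation}\label{eq:sym}
\E Z\le\frac{n^2}{2K}+\E\max_\omega\sum_{i=1}^K\big(\sigma_i-\tfrac\delta2\big)w_i\phi^\omega(u_i).
\end{equation}

Condition on all $2K$ draws. Let $\omega$ be a maximizer in \eqref{eq:sym}, which is a function of $\sigma$. Put
\[
\phi_i=\phi^\omega(u_i),\quad \Phi=\E_\sigma\sum_{i=1}^Kw_i\phi_i,\quad \ell=\log(k+2).
\]

\emph{Step 4: coarse versions of $\phi$.} Let $J=\lfloor\log_2(K/\bar m)\rfloor$, and let $\tau_j=2^{1-j}n/\bar m$ for $0\le j\le J$. Then $2n/K\le\tau_J<4n/K$. Let $I_j$ contain each item $t$ independently with probability $y_t/\tau_j$, independently of $\sigma$. Define
\[
g_i^j(a)=2h^\omega_{u_i}(a)+\tau_j\sum_{t\in I_j}c_{u_iv_t}(a,\omega_t),\quad \phi_i^j=\min_ag_i^j(a).
\]
We claim that, for fixed $\sigma$,
\begin{equation}\label{eq:coarse}
\E(\phi^j_i-\phi_i)^2\le C\tau_j\ell\,\phi_i .
\end{equation}
For the upper deviation, take a label $a$ that attains $\phi_i$. Then $\phi_i^j\le g_i^j(a)$, and $g_i^j(a)$ has mean $\phi_i$ and variance at most $\tau_j\phi_i$. The lower deviation is at most $\phi_i$. For $0<s\le\phi_i$ and any label $a$, put $g=g_{u_i}^\omega(a)\ge\phi_i$. The Chernoff bound gives
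\[
\PP\big(g_i^j(a)\le\phi_i-s\big)\le e^{-(g-\phi_i+s)^2/(2\tau_jg)}\le e^{-s^2/(2\tau_j\phi_i)},
\]
where we used $(g-\phi_i+s)/g\ge s/\phi_i$. A union bound over the $k+1$ labels and integration over $s$ prove \eqref{eq:coarse}.

\emph{Step 5: chaining.} Define vectors by $a^0_i=w_i\phi_i^0$ and $a^j_i=w_i(\phi_i^j-\phi_i^{j-1})$. Put $I_{-1}=\emptyset$. Given the sets $I_j$, the vector $a^j$ is determined by the states of the cores and of the items in $I_j\cup I_{j-1}$. We have $m\le2n/\tau_j$ and $\E|I_j|\le5n/\tau_j$. Hence $a^j$ lies in a set $\mathcal A_j$, independent of $\sigma$, with
\[
\E\log|\mathcal A_j|\le10n\ell/\tau_j .
\]
For $j\ge1$, \eqref{eq:weights} and \eqref{eq:coarse} give $\E\|a^j\|_2^2\le C(n/K)\tau_j\ell\Phi$. By \eqref{eq:select},
\[
\E\langle\sigma,a^j\rangle\le C\ell n\sqrt{\Phi/K}.
\]
The remainder after level $J$ is bounded by Cauchy--Schwarz and $\sum_{i\le K}w_i\le2n$:
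\[
\E\sum_iw_i|\phi_i-\phi_i^J|\le C\sqrt{n\tau_J\ell\Phi}\le C\ell n\sqrt{\Phi/K}.
\]

To bound $a^0$ we use the label $0$, which violates no negative pair. It gives $\phi_i\le2d_{u_i}+M_i$, where $M_i$ is the total mass of the draws that fall in $\Gamma(u_i)$. Given $u_i$ alone, $M_i$ has mean at most $2d_{u_i}$ and variance at most $4nd_{u_i}/K$. Let $O_i$ be the absolute deviation of $M_i$ from that mean. Then $\phi_i\le4d_{u_i}+O_i$, and so $\phi_i^2\le8d_{u_i}\phi_i+O_i^2$. Put $\Xi=\sum_{i\le K}w_i^2O_i^2$. By \eqref{eq:weights} and \eqref{eq:coarse},
\[
\E\|a^0\|_2^2\le C(\Lambda+n\tau_0\ell)\Phi/K+2\Xi .
\]
Since $\E\log|\mathcal A_0|\le5\bar m\ell$, \eqref{eq:select} yields
\[
\E\langle\sigma,a^0\rangle\le C\ell\sqrt{(n^2+\bar m\Lambda)\Phi/K}+C\sqrt{\bar m\ell\,\Xi}.
\]

Let $A=(n^2+\bar m\Lambda)\ell^4/K$. As $J\le2\ell$, the conditional mean of the maximum in \eqref{eq:sym} is at most
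\[
C\sqrt{A\Phi}-\delta\Phi/2+C\sqrt{\bar m\ell\,\Xi}\le CA/\delta+C\sqrt{\bar m\ell\,\Xi}.
\]
Finally we average over the draws. By \eqref{eq:weights}, $\E\Xi\le16n^2\Lambda/K^2$. Therefore $\E\sqrt{\bar m\ell\,\Xi}\le4\sqrt{\ell n^2\bar m\Lambda}/K\le CA$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
The case $n\le K$ is immediate. Otherwise, $n^2+\bar m\Lambda\le21R\Lambda$ by \eqref{eq:basic}, so Lemma~\ref{lem:retrieval} gives $\E Z\le\delta T$. Thus \eqref{eq:down} holds with probability at least $0.95$.

Let $x^\circ$ be the assumed clustering, which induces a clustering of $H$. Pairs that meet a core are estimated without bias. Pairs of free nodes are counted $1-1/K$ times in expectation. Hence $\E\cost_H(x^\circ)\le\OPT+\delta T$. Every retrieved clustering costs at least $\OPT$, so the variable
\[
\cost_H(x^\circ)-\theta^2\OPT+Z
\]
is nonnegative. Its mean is at most $4\delta T$. With probability at least $0.95$ it is at most $80\delta T$, which implies \eqref{eq:up}.
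\end{proof}

\section{Proofs for the Construction of Cores}

\begin{proof}[Proof of Lemma~\ref{lem:forest}]
If $x_u\ne x_{o(u)}$, the pointer path from $u$ crosses a positive pair that $x$ separates. It suffices to show, for each ordered positive pair $(a,b)$, that
\begin{equation}\label{eq:load}
\sum_ud_u\,\PP(\text{the path from $u$ steps from $a$ to $b$})\le L .
\end{equation}Suppose that a path begins with $v_0,\dots,v_s=a,v_{s+1}=b$, and put $U_i=\Gamma[v_0]\cup\dots\cup\Gamma[v_i]$. Each step moves to an earlier node of the order. Thus $v_{i+1}$ is the first node of $U_i$, and $v_{i+1}\notin U_{i-1}$ for $i\ge1$. Given that $v_{s+1}$ is first in $U_s$, the order on $U_{s-1}$ is still uniform. By induction, the probability of this beginning is at most $\prod_{i=0}^s|U_i|^{-1}$. The factor $|U_0|^{-1}$ cancels $d_{v_0}$ in \eqref{eq:load}.

Read the sequence backwards as $a_0=a,\dots,a_s=v_0$, so that $a_{j+2}\in\Gamma[a_{j+1}]\setminus\Gamma[a_j]$. Put $D_j=d_{a_j}$ and $e_j=|\Gamma[a_{j+1}]\setminus\Gamma[a_j]|\le D_{j+1}$. Since $U_i\supseteq\Gamma[v_i]\cup\Gamma[v_{i-1}]$, the sequence contributes at most
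\[
p=\prod_{j=0}^{s-1}\frac1{D_j+e_j}
\]
to \eqref{eq:load}. For $s=0$ this is $1$. Now fix $s=t+1$ with $t\ge0$, and divide the sequences into two classes.

\emph{Sequences with $D_t\ge2^{-t}D_0$.} Consider a walk that picks $a_1$ uniformly in $\Gamma[a_0]$ and each $a_{j+2}$ uniformly in $\Gamma[a_{j+1}]\setminus\Gamma[a_j]$, stopping if this set is empty. It produces our sequence with probability $p'=D_0^{-1}\prod_{j<t}e_j^{-1}$. We have $e_j/(D_j+e_j)\le\frac12\sqrt{D_{j+1}/D_j}$, and so
\[
\frac p{p'}\le\frac{D_0}{D_t}\prod_{j<t}\frac{e_j}{D_j+e_j}\le2^{-t}\sqrt{\frac{D_0}{D_t}}\le2^{-t/2}.
\]
These sequences contribute at most $2^{-t/2}$ in total.

\emph{Sequences with $D_t<2^{-t}D_0$.} Here $t\ge1$. The weight $p$ is at most $\prod_{j<s}D_j^{-1}$, the probability of the sequence under the walk that moves from $v$ to a uniform node of $\Gamma[v]$. The total contribution is thus at most the probability that this walk lies in $S=\{v:d_v<2^{-t}d_a\}$ at time $t$.

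Let $\mathbf M$ be the symmetric matrix with entries $(d_ud_v)^{-1/2}$ for $v\in\Gamma[u]$, and zero elsewhere. It is similar to the transition matrix of the walk, so its norm is $1$. Its column $a$ has squared norm at most $R/d_a$. By \eqref{eq:basic}, the probability in question is
\[
\sum_{v\in S}(\mathbf M^t)_{av}\sqrt{\frac{d_v}{d_a}}\le\sqrt{\frac R{d_a}}\sqrt{\frac{\vol(S)}{d_a}}\le R2^{-t}.
\]

The left side of \eqref{eq:load} is therefore at most
\[
1+\sum_{t\ge0}2^{-t/2}+\sum_{t\ge1}\min\{1,R2^{-t}\}\le7+\log_2R.\qedhere
\]
\end{proof}

For the next proofs, define
\[
b_u=\sum_vc_{uv}(\mu_u,x^*_v).
\]
This is the number of violations at $u$ if $u$ takes the label of its root and all other nodes follow $x^*$. We claim that
\begin{equation}\label{eq:margin}
b_u\ge d_u/4\quad\text{for every }u\in X .
\end{equation}
Suppose that $u\in X$ has $t$ positive neighbors with label $\mu_u$ in $x^*$. Then $b_u\ge d_u-1-t$. Also, $x^*$ has at least $t$ violations at $u$, so optimality gives $b_u\ge t$. Hence $b_u\ge(d_u-1)/2$. Finally, $d_u\ge2$ because $u$ is not a root.

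\begin{proof}[Proof of Lemma~\ref{lem:cores}]
Let $m_0\le20R$ be the number of trees. At most $m_0^2W$ positive pairs join different blocks. Together with the definition of $t_{QQ'}$, this gives $\sum_us_u\le5m_0^2W$. By \eqref{eq:basic},
\[
\Lambda\le400R^2W+50m_0^2W\le CR^2LT .
\]

Now suppose that the forest is good. A positive pair between two trees with different values of $\mu$ is either violated by $x^*$ or incident to $X$. There are at most $T+W\le2W$ such pairs. Hence $\mu$ is constant on each block.

Let $Q,Q'$ be blocks with the same value of $\mu$, and put $t=|X\cap Q'|$. For $u\in Q\setminus X$, every negative pair from $u$ to $Q'\setminus X$ is violated by $x^*$. So $f_{u,Q'}(t)$ is at most the number of violations at $u$. For $u\in X$ it is at most $d_u$. The sum over $Q$ is at most $2T+W\le3W$, and therefore $t_{QQ'}\le|X\cap Q'|$.

Take $u\in Q\setminus F$. Since $s_u<d_u$, no term of $s_u$ is truncated at $d_u$. A pair counted in $b_u$ either ends in $X$, or is a positive pair leaving $Q$, or is a negative pair into a block with label $\mu_u$. Hence
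\[
b_u\le|X|+s_u+\sum_{Q':\,\mu=\mu_u\text{ on }Q'}t_{QQ'}\le s_u+2|X| .
\]
By \eqref{eq:basic}, $|X|\le\sqrt{RW}\le d_u/20$, so $b_u\le d_u/5$. By \eqref{eq:margin}, $u\notin X$. Thus $x^*=\mu$ on every core.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
For $u$ in a cluster $P$ of the given clustering, let $e_u=|\Gamma[u]\triangle P|$, so that $\sum_ue_u=2T$. Call $u$ typical if $e_u\le|P|/100$. If at least $99\%$ of $P$ is typical, its typical nodes form a core.

An atypical node has $d_u\le101e_u$. If $P$ has no core, then $\sum_{u\in P}e_u\ge|P|^2/10^4$, while its typical nodes have volume at most $2|P|^2$. Hence $\Lambda\le CT$. Each node $u$ of a core $\cC$ satisfies $|\Gamma[u]\triangle\cC|\le|\cC|/49$. In particular, each core contributes at least $1/2$ to $R$.

Suppose that $x^*$ splits $\cC$. If some cluster $S$ of $x^*$ has $|S\cap\cC|-|S\setminus\cC|\ge|\cC|/3$, move all of $\cC\setminus S$ into $S$. Each moved node $u$ saves at least $|\cC|/3-2|\Gamma[u]\triangle\cC|>0$. If there is no such cluster, make $\cC$ a cluster of its own. Charge half of each pair inside $\cC$ to each endpoint. A node $u\in\cC$ taken from cluster $S$ then saves at least
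\[
\tfrac12|\cC\setminus S|+|S\setminus\cC|-2|\Gamma[u]\triangle\cC|\ge\tfrac13|\cC|-\tfrac2{49}|\cC|>0.
\]
Both cases contradict optimality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first estimate $\OPT$. For each power of two $T\le N^2$, draw a forest and run Algorithms~\ref{alg:cores} and~\ref{alg:main}. Use $\delta=1/2$, the value of $K$ from Lemma~\ref{lem:size}, and the $O(\log N')$-approximate solver. Whenever a forest has more than $20R$ trees, here or below, use the single core $V$ instead.

For the value of $T$ with $\OPT\le T<2\OPT$, Lemmas~\ref{lem:size} and~\ref{lem:cores} apply with probability at least $0.8$. The output then costs at most $\alpha\OPT$, where $\alpha=C\log(2R)\ge1$. Run the procedure twice, and redefine $T$ as the least cost found. Then $T\ge\OPT$ always, and $T\le\alpha\OPT$ with probability at least $0.9$.

Now put $\delta=\epsilon/(100\alpha)$. Run Algorithm~\ref{alg:cores} with this $T$ and a fresh forest. We have
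\[
\Lambda/T\le\min\{CR^2L,\ \vol(V)/\OPT\}.
\]
If every pair is observed, apply Lemma~\ref{lem:complete} to the clustering of cost $T$ instead, so that $\Lambda/T\le C$. In each case Lemma~\ref{lem:size} gives the stated size.

With probability at least $0.7$, the estimate is accurate, $x^*$ splits no core, and \eqref{eq:up} and \eqref{eq:down} hold. Then $\delta T\le\epsilon\OPT/100$, so \eqref{eq:up} gives the first claim. Since $\OPT\le\cost(\Ret(x))$, \eqref{eq:down} gives
\[
(1-0.22\epsilon)\cost(\Ret(x))\le\cost_H(x),
\]
which implies the second.
\end{proof}

\section{Proofs for the Computational Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
The algorithm tries every power of two $T\le N^2$ and returns the best clustering that it finds. It abandons any trial that exceeds a size bound stated below. We analyze the value with $\OPT\le T<2\OPT$ and condition on a good forest. Put
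\[
\delta=\frac\epsilon{1000},\quad D=\sqrt{\frac WR},\quad \lambda=C\log\frac{2R}\epsilon,\quad \nu=\min\Big\{1,\frac\lambda D\Big\},
\]
with $C$ large. By \eqref{eq:basic}, $|X|\le RD$.

\emph{The guesses.} Call $v$ large if $d_v\ge100RD$, and small otherwise. At most $D/100$ nodes of $X$ are large, and at most $100R^2D$ nodes of $V$ are small. Let $S$ contain each small node independently with probability $\nu$. By Markov's inequality, each of the bounds
\[
|S|\le2000R^2\lambda,\qquad |S\cap X|\le20R\lambda
\]
holds with probability at least $0.95$.

Enumerate all partitions of the roots and all subsets of $S$ of size at most $20R\lambda$. For each node of the subset, enumerate a label, which is either $0$ or the label of a root. This makes $2^{\softO(R)}$ guesses. One of them specifies $\mu$, the set $S\cap X$, and $x^*$ on that set, with $0$ standing for any label that no root has. From this guess we can compute
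\[
\hat b_u=\sum_{v\text{ large}}c_{uv}(\mu_u,\mu_v)+\frac1\nu\sum_{v\in S}c_{uv}(\mu_u,x^*_v).
\]
Let $F=\{u:d_u<D\text{ or }\hat b_u>d_u/8\}$. The cores are the trees with $F$ removed. Every other guess is processed by the same formulas, and we analyze only the correct one.

Over the choice of $S$, we have $|\E\hat b_u-b_u|\le D/100$. For $d_u\ge D$, Chernoff bounds therefore give
\begin{align}
\PP(u\in F)&\le e^{-\lambda d_u/(48D)}&&\text{if }b_u\le d_u/32,\label{eq:tail1}\\
\PP(u\notin F)&\le e^{-\lambda b_u/(10D)}&&\text{if }b_u\ge d_u/4.\label{eq:tail2}
\end{align}
For \eqref{eq:tail1}, the mean of $\hat b_u$ is at most $d_u/16$. For \eqref{eq:tail2}, it lies between $0.96b_u$ and $1.04b_u$, while $d_u/8\le b_u/2$. If $\nu=1$, both probabilities are zero.

\emph{The free nodes have small volume.} Nodes with $d_u<D$ have volume at most $W$. For $u\notin X$, the number $b_u$ counts the violations of $x^*$ at $u$. So nodes with $b_u>d_u/32$ have volume at most $W+64T$. By \eqref{eq:tail1}, the other free nodes have expected volume at most
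\[
\sum_ud_ue^{-d_u/D}\le\sum_uD^2/d_u=W .
\]
Thus $\E\Lambda\le4W$, and $\Lambda\le80W$ with probability at least $0.95$.

\emph{A nearly optimal clustering splits no core.} Obtain $x^\circ$ from $x^*$ by giving each $u\in X\setminus F$ the label $\mu_u$. Then $x^\circ$ splits no core, and
\[
\cost(x^\circ)-\OPT\le\sum_{u\in X\setminus F}(b_u+|X|).
\]
A node in this sum has $b_u\ge d_u/4\ge D/4$ by \eqref{eq:margin}, so $b_u+|X|\le5Rb_u$. The function $te^{-\lambda t/10}$ decreases for $t\ge1/4$. By \eqref{eq:tail2}, the mean of the sum is at most
\[
2RD|X|e^{-\lambda/40}\le2RWe^{-\lambda/40}\le\delta T/20 .
\]
Hence $\cost(x^\circ)\le\OPT+\delta T$ with probability at least $0.95$.

\emph{Solving the sketches.} For each guess with $\Lambda\le80W$, run Algorithm~\ref{alg:main} with the exact solver and the value of $K$ from Lemma~\ref{lem:size}. Since $\Lambda/T=O(L)$, each sketch has $\softO(R/\epsilon^2)$ nodes. This gives the claimed running time. For the correct guess, \eqref{eq:up} and \eqref{eq:down} bound the retrieved cost by
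\[
\theta^{-2}(\OPT+100\delta T)\le(1+\epsilon)\OPT .
\]
The success probability is at least $0.9\cdot0.8\cdot0.9$, and two independent runs raise it above $2/3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take a formula with $M$ clauses of three literals each, and let $M^*$ be the largest number of clauses that can be satisfied together. Create one node for each occurrence of a literal. Two such nodes form a negative pair if they lie in the same clause or contradict each other. The largest set of them containing no negative pair has size $M^*$. Add a hub that forms a positive pair with each of these nodes, and leave all other pairs unobserved.

Suppose that the hub is clustered with a set $I$ containing $t$ negative pairs. The cost is at least $3M-|I|+t$. Removing one end of each such pair shows that $|I|-t\le M^*$. Conversely, joining the hub to a largest set with no negative pair, and leaving the rest as singletons, costs $3M-M^*$. Hence $\OPT=3M-M^*$.

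The two cases of Gap-ETH thus give $\OPT=2M$ and $\OPT\ge(2+\eta)M$, while $R=\Theta(M)$. Choose $\epsilon$ with $(1+\epsilon)^2<1+\eta/2$. An approximation scheme with exponent $o(R)$ would distinguish the two cases in time $2^{o(M)}$. So would an exact solution of a sketch with $o(R)$ nodes, followed by retrieval.
\end{proof}

\end{document}
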